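# A Second-Moment Proof of Strong Consistency of Kernel Density Estimators under a Mixing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Lu and Chai (1997) used an exponential inequality to study the strong consistency of kernel density estimators for processes that are $v$-stable with respect to a $\phi$-mixing sequence. We give a short proof that needs only a variance bound, a dyadic decomposition and Plancherel's identity. Suppose that the mixing coefficients are summable, $v(m)=O(m^{-\lambda})$ with $\lambda>6$, the kernel is a Lipschitz density, $h_n\to0$ and $nh_n^3\to\infty$. These conditions follow from theirs. Then $\sup_x|f_n(x)-Ef_n(x)|\to0$ almost surely. This gives their uniform theorem for uniformly continuous densities, without assuming that the kernel has bounded variation. It gives their pointwise theorem when the density is bounded or $|u|K(u)\to0$, and an example shows that the pointwise theorem is false without some such condition. For densities with bounded second derivative and second-order kernels, the same argument removes the logarithms from their almost sure rate.

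**AMS Classifications:** 62G07, 62G20, 62M10.

**Keywords:** $\phi$-Mixing, Near Epoch Dependence, Kernel Density Estimator, Empirical Characteristic Function, Strong Consistency, Rate of Convergence.

**Short running title:** Strong consistency by second moments

## 1. Introduction

Many time series are not mixing themselves, but are functions of a mixing sequence in which the remote past has little influence. Weak uniform consistency of kernel estimators for such series follows quickly from a variance calculation. Strong consistency is usually obtained from much finer probability bounds. In this paper we show that the variance calculation is enough for the strong consistency theorem of Li, Lu and Chai (1997), referred to below as LLC.

We first fix the setting. Let $\{z_j,\ -\infty<j<\infty\}$ be a stationary sequence in $R^p$, and let $\mathcal F_a^b$ be the $\sigma$-field generated by $z_a,\dots,z_b$. The sequence is $\phi$-mixing if there are numbers $\phi_k\to0$ such that
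$$|P(A\cap B)-P(A)P(B)|\le\phi_kP(A),\qquad A\in\mathcal F_{-\infty}^j,\quad B\in\mathcal F_{j+k}^\infty .$$
For a real Borel function $g$, put
$$x_j=g(z_j,z_{j-1},\dots),\qquad x_j^{(m)}=E(x_j\mid\mathcal F_{j-m+1}^j),\qquad v(m)=E|x_j-x_j^{(m)}|^2 .$$
We assume that $Ex_j^2<\infty$ and that $x_j$ has a density $f$.

**Definition 1** (Bierens, 1983). The process $\{x_j\}$ is $v$-stable with respect to $\{z_j\}$ if $v(m)\to0$.

This property is also called near epoch dependence. Throughout the paper we assume
$$\sum_{k=1}^\infty\phi_k<\infty,\qquad v(m)=O(m^{-\lambda})\ \text{ for some }\lambda>0. \tag{1.1}$$
Given a probability density $K$ and bandwidths $0<h_n\to0$, write $K_h(u)=h^{-1}K(u/h)$ and
$$f_n(x)=\frac1n\sum_{j=1}^nK_{h_n}(x-x_j).$$

The main result of LLC is their Theorem 2. It assumes (1.1), a Lipschitz kernel, and
$$\sum_n(n^{\lambda/6}h_n^2)^{-1}<\infty,\qquad \sum_n\exp\{-cn^{1/3}h_n\}<\infty\quad\text{for all }c>0. \tag{1.2}$$
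It asserts that, almost surely, (i) $f_n(x)\to f(x)$ at a continuity point $x$ of $f$, and (ii) $\sup_x|f_n(x)-f(x)|\to0$ if $f$ is uniformly continuous and $K$ has bounded variation. Since $h_n\to0$, the first series in (1.2) forces $\sum n^{-\lambda/6}<\infty$. The terms of the second series tend to zero. Hence (1.2) implies
$$\lambda>6,\qquad nh_n^3\to\infty. \tag{1.3}$$

We prove that $\sup_x|f_n(x)-Ef_n(x)|\to0$ a.s. for every Lipschitz kernel under (1.1) and (1.3). Only the deterministic bias then remains. Part (ii) follows in full, and bounded variation is not needed. Part (i) needs a correction, because continuity of $f$ at $x$ does not by itself make the bias vanish. We show that (i) holds exactly when the bias vanishes, which is the case if
$$f\text{ is bounded},\qquad\text{or}\qquad |u|K(u)\to0\ \text{ as }|u|\to\infty. \tag{1.4}$$
We also give a counterexample to (i) as printed.

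Section 2 collects the classical facts and records weak consistency. Section 3 proves strong consistency. Section 4 deduces convergence rates, and Section 5 contains the counterexample. Theorems 1–4 are numbered as in LLC.

We close this section with the related literature. LLC apply an exponential inequality of Chai (1989) to the approximating sample $x_j^{(l)}$, whose mixing coefficients change with $n$. They bound two approximation errors, and treat the uniform case separately by integration by parts and a Glivenko–Cantelli argument. Under their own assumptions, Li, Lu and Linton (2012) obtain sharp uniform rates for kernel estimators by approximation with mixing sequences, and Yuan and Spindler (2022) do so through Bernstein-type inequalities. Ragache and Wintenberger (2006) use higher moments and a covering of a compact set. We do not aim at sharp rates. Our proof has no exponential inequality, higher moment or covering, and one estimate serves for both (i) and (ii).

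The tools we use are classical. The Fourier representation of $f_n$ is due to Parzen (1962). Bierens (1983) and Andrews (1995) used it for convergence in probability under near epoch dependence, and theirs is the method closest to ours. The covariance splitting in Lemma 2 goes back to Ibragimov (1962); see Billingsley (1968, Section 21). The dyadic argument in Lemma 3 is that of Rademacher (1922) and Menshov (1923). The use of Cauchy–Schwarz and Plancherel in Lemma 4 is the usual proof of the Carlson–Beurling inequality. What we add is their combination with the truncation $(K_h-\epsilon)_+$, which makes the Fourier method work almost surely and for every Lipschitz kernel.

## 2. Weak Consistency of $f_n(x)$

Below, $C$ denotes a constant that may change from line to line and does not depend on $n,m,k,t,x$ or the bandwidth. Put
$$\xi_j(t)=e^{itx_j}-Ee^{itx_j},\qquad S_n(t)=\sum_{j=1}^n\xi_j(t),\qquad \hat\psi(t)=\int e^{itu}\psi(u)\,du .$$

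We use two standard facts. First, if $U$ and $V$ are bounded by 1 in modulus and measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_k^\infty$ respectively, then
$$|E(UV)-EU\,EV|\le8\phi_k. \tag{2.1}$$
This is Lemma 2 in Section 20 of Billingsley (1968), applied to real and imaginary parts. Second, if $\psi$ is continuous and both $\psi$ and $\hat\psi$ are integrable, Fourier inversion gives
$$\sup_x\Big|\frac1n\sum_{j=1}^n\{\psi(x-x_j)-E\psi(x-x_j)\}\Big|\le\frac1{2\pi n}\int|\hat\psi(t)|\,|S_n(t)|\,dt. \tag{2.2}$$

The bias is handled by the usual argument (Parzen, 1962).

**Lemma 1.** *(i) If $f$ is continuous at $x$ and (1.4) holds, then $Ef_n(x)\to f(x)$. (ii) If $f$ is uniformly continuous, then $\sup_x|Ef_n(x)-f(x)|\to0$.*

**Proof.** Write $h=h_n$. For $\delta>0$,
$$|Ef_n(x)-f(x)|\le\sup_{|y|\le\delta}|f(x-y)-f(x)|+\int_{|u|>\delta/h}K(u)\{f(x)+f(x-hu)\}\,du .$$
If $f$ is bounded, the integral tends to zero uniformly in $x$. In any case it is at most
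$$f(x)\int_{|u|>\delta/h}K(u)\,du+\delta^{-1}\sup_{|u|>\delta/h}|u|K(u),$$
which tends to zero if $|u|K(u)\to0$. Now let $\delta\to0$. For (ii), note that a uniformly continuous density is bounded. ∎

The next theorem and its proof are essentially those of Bierens (1983). They are included for completeness and play no part in Section 3.

**Theorem 1.** *Assume (1.1). Let $K$ be continuous with $\int(1+|t|)|\hat K(t)|\,dt<\infty$, and let $h_n\le1$. Then*
$$E\sup_x|f_n(x)-Ef_n(x)|\le Ch_n^{-1}(h_nn^{\lambda/2})^{-1/(\lambda+1)}. \tag{2.3}$$
*If the right side tends to zero, then $f_n\to f$ in probability, at $x$ in case (i) of Lemma 1 and uniformly in case (ii).*

**Proof.** Replacing each $x_j$ by $x_j^{(m)}$ changes $S_n(t)$ by at most $n|t|v(m)^{1/2}$ in $L^2$. By (2.1), the new summands have covariance at most $8\phi_{k-m+1}$ in modulus at lag $k\ge m$. Hence $E|S_n(t)|\le C(\sqrt{nm}+n|t|m^{-\lambda/2})$. By (2.2) with $\psi=K_{h_n}$, the left side of (2.3) is at most $C(h_n^{-1}\sqrt{m/n}+h_n^{-2}m^{-\lambda/2})$. Take $m=\lceil(n/h_n^2)^{1/(\lambda+1)}\rceil$. ∎

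## 3. Strong Consistency of $f_n(x)$

**Lemma 2.** *If (1.1) holds with $\lambda>2$, then $E|S_n(t)|^2\le Cn(1+|t|)^{2/\lambda}$.*

**Proof.** Let $c_k=E\xi_k(t)\overline{\xi_0(t)}=Ee^{itx_k}\overline{\xi_0(t)}$. Since $E|\xi_0(t)|^2\le1$, we have $|c_k|\le1$. For $k\ge1$ put $m=\lceil k/2\rceil$. Replacing $x_k$ by $x_k^{(m)}$ changes $c_k$ by at most $|t|v(m)^{1/2}$. As $x_k^{(m)}$ is $\mathcal F_m^\infty$-measurable, (2.1) gives
$$|c_k|\le8\phi_{\lceil k/2\rceil}+C|t|k^{-\lambda/2}.$$
Use the first bound for $k\le q=\lceil(1+|t|)^{2/\lambda}\rceil$ and the second for $k>q$. Then
$$E|S_n(t)|^2\le2n\sum_{k\ge0}|c_k|\le Cn\big(q+|t|q^{1-\lambda/2}\big)\le Cnq .\qquad∎$$

**Lemma 3.** *If (1.1) holds with $\lambda>6$, then for each $a>0$,*
$$Q_n:=\int\frac{|S_n(t)|^2}{1+t^2/n^a}\,dt=o(n^{1+2a/3})\quad a.s.$$

**Proof.** Let $N=2^k$, and consider the dyadic blocks $B=\{r2^i+1,\dots,(r+1)2^i\}\subset\{1,\dots,N\}$ with $0\le i<k$. Their lengths add up to $kN$. For $n<N$, the binary expansion of $n$ splits $\{1,\dots,n\}$ into at most $k$ of them. By Cauchy–Schwarz, stationarity and Lemma 2,
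$$E\max_{n<N}|S_n(t)|^2\le k\sum_BE\Big|\sum_{j\in B}\xi_j(t)\Big|^2\le Ck^2N(1+|t|)^{2/\lambda}.$$
Divide by $1+t^2/N^a$ and integrate, substituting $t=N^{a/2}u$. This gives
$$E\max_{n<N}Q_n\le Ck^2N^{1+a/2+a/\lambda}.$$
Since $1/2+1/\lambda<2/3$, the series $\sum_k2^{-k(1+2a/3)}\max_{n<2^k}Q_n$ has finite expectation. Its terms therefore tend to zero a.s., which proves the lemma. ∎

**Lemma 4.** *Let $K$ be a Lipschitz density, and let $Q_n$ be defined as above for some $a>0$. Then, for every sample and every $h=h_n>0$,*
$$\sup_x|f_n(x)-Ef_n(x)|\le\frac1{n^ah^3}+\frac Cn\sqrt{\frac{Q_n}h}. \tag{3.1}$$

**Proof.** Let $L$ be the Lipschitz constant of $K$. Being Lipschitz and integrable, $K$ is bounded. Put
$$\epsilon=n^{-a}h^{-3},\qquad\psi=\max(K_h-\epsilon,\,0).$$
Since $0\le K_h-\psi\le\epsilon$, replacing $K_h$ by $\psi$ changes $f_n(x)-Ef_n(x)$ by at most $\epsilon$.

The function $\psi$ is Lipschitz with constant $L/h^2$. Its derivative vanishes a.e. outside $\{K_h>\epsilon\}$, and this set has Lebesgue measure at most $1/\epsilon$ because $\int K_h=1$. By Plancherel's identity,
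$$\frac1{2\pi}\int\Big(1+\frac{t^2}{n^a}\Big)|\hat\psi(t)|^2dt=\int\psi^2+\frac1{n^a}\int(\psi')^2\le\frac{\sup K}h+\frac{L^2}{n^ah^4\epsilon}=\frac Ch .$$
By Cauchy–Schwarz, $\hat\psi$ is integrable and $\int|\hat\psi||S_n|\le C\sqrt{Q_n/h}$. Now apply (2.2). ∎

**Theorem 2.** *Assume (1.1), and let $K$ be a Lipschitz density. Suppose that $\lambda>6$, $h_n\to0$ and $nh_n^3\to\infty$, as is the case under the conditions of LLC. Then*
$$\sup_{x\in R}|f_n(x)-Ef_n(x)|\to0\quad a.s. \tag{3.2}$$
*Consequently:*

*(i) For fixed $x$, $f_n(x)\to f(x)$ a.s. if and only if $Ef_n(x)\to f(x)$. This holds at every continuity point of $f$ under (1.4).*

*(ii) If $f$ is uniformly continuous, then $\sup_{x\in R}|f_n(x)-f(x)|\to0$ a.s.*

**Proof.** Lemmas 3 and 4 with $a=1$ give
$$\sup_x|f_n(x)-Ef_n(x)|\le(nh_n^3)^{-1}+o\big((nh_n^3)^{-1/6}\big)\quad a.s.$$
This proves (3.2). Parts (i) and (ii) follow from Lemma 1. ∎

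**Remark 1.** The quantity $Q_n$ does not involve the bandwidth. Thus (ii) also holds for data-dependent bandwidths with $h_n\to0$ and $nh_n^3\to\infty$ a.s. One only has to read $Ef_n$ as the convolution $K_{h_n}*f$.

**Remark 2.** Mixing enters only through (2.1). That inequality holds with $16\alpha_k$ in place of $8\phi_k$, where $\alpha_k$ are the strong mixing coefficients of $\{z_j\}$ (Ibragimov, 1962). So $\sum\phi_k<\infty$ may be weakened to $\sum\alpha_k<\infty$ throughout.

## 4. Convergence Rates of $f_n(x)$

For rates we use the smoothness conditions of Lemma 4 of LLC:
$$\sup_x|f''(x)|<\infty,\qquad\int uK(u)\,du=0,\qquad\int u^2K(u)\,du<\infty. \tag{4.1}$$
Under (4.1), Taylor's formula gives
$$\sup_x|Ef_n(x)-f(x)|\le\frac{h_n^2}2\,\sup_x|f''(x)|\int u^2K(u)\,du. \tag{4.2}$$

**Theorem 3.** *Under the conditions of Theorem 1 and (4.1), if $h_n=n^{-\lambda/(6\lambda+8)}$, then*
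$$\sup_x|f_n(x)-f(x)|=O_p(n^{-\lambda/(3\lambda+4)}).$$

**Proof.** For this bandwidth the right sides of (2.3) and (4.2) are both $O(h_n^2)$. ∎

**Theorem 4.** *Assume (1.1) with $\lambda>6$. Let $K$ be a Lipschitz density and $h_n=n^{-1/9}$. Then*
$$\sup_x|f_n(x)-Ef_n(x)|=o(n^{-2/9})\quad a.s.$$
*If (4.1) also holds, then $\sup_x|f_n(x)-f(x)|=O(n^{-2/9})$ a.s.*

**Proof.** Lemmas 3 and 4 with $a=2/3$ bound the first supremum a.s. by
$$n^{-1/3}+o(n^{1/18+2/9-1/2})=o(n^{-2/9}).$$
The second assertion follows from (4.2). ∎

**Remark 3.** Theorem 4 of LLC gives the rate $o(n^{-2/9}\log n\log\log n)$ for $\lambda>9$, pointwise and, for kernels of bounded variation, uniformly. Condition (4.1) is not repeated in their statement, but their proof uses it. It cannot simply be omitted: for $f(u)=K(u)=\max(1-|u|,0)$, the bias at zero is $-h_n/3$.

## 5. An Example

We show that condition (1.4) cannot be deleted from Theorem 2 (i), even for independent data. Let $x_j=z_j$ be iid with density
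$$f(y)=\tfrac12|y+1|^{-1/2}\quad\text{for }0<|y+1|\le\tfrac14,\qquad f(y)=0\quad\text{otherwise}.$$
Take $h_n=n^{-1/9}$ and
$$K(u)=3\sum_{k=1}^\infty\max\big(2^{-k}-|u-16^k|,\,0\big).$$
The triangles in this sum have disjoint supports, and the $k$th contributes mass $3\cdot4^{-k}$. Hence $K$ is a Lipschitz density of bounded variation. Since $\phi_k=v(m)=0$ for $k,m\ge1$, conditions (1.1) and (1.2) hold with $\lambda=12$. The density $f$ vanishes near zero, so all the hypotheses of Theorem 2 (i) of LLC hold at $x=0$.

For $n=16^{9k}$ we have $h_n=16^{-k}$, and $|1-h_nu|\le32^{-k}$ on the support of the $k$th triangle. Therefore
$$Ef_n(0)=\int K(u)f(-h_nu)\,du\ge3\cdot4^{-k}\cdot\tfrac12\,32^{k/2}=\tfrac32\,2^{k/2}.$$
By (3.2), $f_n(0)\to\infty$ a.s. along this subsequence, although $f(0)=0$.
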